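\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal Ray Searching with Unreliable Detection:\\ Randomized Search for $m\ge5$ or $p\ge4/5$,\\ and Deterministic Search with Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A searcher must locate a target on one of $m$ concurrent rays, but may pass over it without noticing. We prove exact optimality results for two models of this problem. In the first, each pass detects the target independently with probability $p$. We determine the optimal randomized competitive ratio for every $p$ when $m\ge5$, and for every $m\ge2$ when $p\ge4/5$. In this range a randomly shifted exponential strategy is optimal among all strategies, including those that turn back and forth within a ray. In the second model, the target is found at the $r$-th pass. We determine the optimal deterministic competitive ratio for all $m\ge2$ and $r\ge1$. On the line with $r=2$, it is $10.27\ldots$.
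\end{abstract}

\section{Introduction}

In the \emph{ray search} problem, a searcher starts at the common origin of $m$ rays and looks for a target whose ray and distance are unknown. A strategy is judged by its \emph{competitive ratio}, the worst-case ratio of the search time to the distance of the target. With a perfect sensor the problem is well understood. Exponential strategies are optimal among deterministic strategies~\cite{BN,Gal,BCR}, and their randomly shifted versions are optimal among randomized ones~\cite{BN,Gal,KRT,KMSY}. The lower bounds start from a simple observation: a second visit to a point is useless, so the searcher may be assumed to turn outwards only at the origin.

This observation fails if the sensor can overlook the target. Search with a fixed detection probability $p$ was posed as an open problem by Gal~\cite{Gal}. For the line, Alpern and Gal~\cite[Section 8.6]{AG} gave a cyclic monotone strategy of ratio $8/p+p/(2-p)$, and conjectured that an optimal trajectory is cyclic and monotone. Angelopoulos~\cite{Ang} extended the problem to $m$ rays, as part of a study of its connections to contract scheduling, and obtained the bounds $m/(2p)$ and $1+8m/p^2$. Bonato et al.~\cite{BGMP} showed that on the half-line, local reversals improve on every monotone deterministic strategy. Recent work~\cite{CM} still lists a matching lower bound for the line as open. We know of no tight bound against unrestricted strategies, deterministic or randomized, for any $p<1$.

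A second model, intended for an unknown detection probability, asks that the target be visited $r$ times. It was considered in~\cite{AG} for the line and in~\cite{Ang} for $m$ rays. The latter gives the lower bound $rm/2$ and an exponential strategy of ratio about $\mathrm e\,rm$. It also proposes a non-monotone strategy,\footnote{The bound printed in~\cite{Ang} for that strategy equals $8$ at $m=r=2$, which is below the optimal ratio $9$ for a single visit. We do not use it as a benchmark.} and asks for the optimal ratio, which was unknown even for $m=2$. A different form of redundancy, with visits by distinct robots, was settled by Kupavskii and Welzl~\cite{KW}.

\smallskip\noindent
{\bf Contribution of this paper} \ We obtain the following results.

\smallskip\noindent
\emph{Probabilistic detection.} Let $q=1-p$, and define
\begin{equation}\label{eq:V}
V(m,p)=\frac{p}{2-p}+\min_{1<b<q^{-2/m}}\ \frac{2p\,(1+qb)(b^m-1)}{(b-1)(1-q^2b^m)\,m\ln b}.
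\end{equation}
If $m\ge5$ or $p\ge4/5$, then $V(m,p)$ is exactly the optimal randomized competitive ratio (Theorem~\ref{thm:main}). Thus, in this range, the randomized form of the Alpern--Gal conjecture is true. For example, $V(2,4/5)=6.42\ldots$, while $q=0$ gives the classical value $4.59\ldots$ on the line. For $m\in\{2,3,4\}$ and $p<4/5$ we prove only that $V(m,p)$ is an upper bound.

\smallskip\noindent
\emph{Redundancy.} We determine the optimal deterministic ratio for all $m\ge2$ and $r\ge1$ (Theorem~\ref{thm:red}). This answers the search part of the question in~\cite{Ang}.

\smallskip
The main difficulty is the lower bound in Theorem~\ref{thm:main}. We use the classical target density $1/x^2$~\cite{BN,Gal}, and we put a price on time, in the spirit of Whittle's relaxation~\cite{Wh}. This reduces the problem to one trip along one ray. To handle reversals, we group each inward crossing of a point with the \emph{next outward} crossing of that point, and drop all other constraints between crossings. In the relaxed problem, the reversals can be removed one at a time by a continuous deformation.

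\section{Preliminaries}

A \emph{trajectory} starts at the origin, has unit speed, and makes finitely many turns in any bounded time interval. It may turn anywhere. A deterministic strategy is a trajectory, and a randomized strategy is a distribution over trajectories. The target lies at distance $x\ge1$ from the origin. The competitive ratio is the supremum, over all targets, of the expected detection time divided by $x$.

A turn exactly at the target counts as two visits. Our lower bounds do not depend on this convention, since they use only points at which the searcher never turns. The crossings of such a point alternate between outward and inward.

An \emph{excursion} is the part of a trajectory between two consecutive visits to the origin. We call the distance from the origin the \emph{height}. The local maxima of the height in an excursion are its \emph{peaks}, and the interior local minima are its \emph{valleys}.

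\section{Search with probabilistic detection}

Throughout this section $m\ge2$, $0<p<1$, and $b$ is a minimizer in~\eqref{eq:V}. It exists because the expression tends to infinity at both ends of the interval.

\begin{theorem}\label{thm:main}
There is a randomized exponential strategy of competitive ratio at most $V(m,p)$. If $m\ge5$ or $p\ge4/5$, then every randomized strategy has competitive ratio at least $V(m,p)$.
\end{theorem}

\subsection{The strategy and its parameters}

We use the notation
\begin{gather*}
B=b^m,\quad \omega=\sqrt B,\quad d=b-1,\quad \eta=\ln b,\quad L=\ln B,\quad T=2/d,\quad \theta=qB,\\
G=\frac{B-1}{1-q\theta},\quad A=G+1,\quad \Delta=B-G,\quad J=\frac{(1+q)b\eta}{(1+qb)d},\quad \kappa=\tfrac12(1+q)bGT^2.
\end{gather*}
Direct substitution gives
\begin{gather}
A=\frac{(1-q^2)B}{1-q\theta},\qquad 1-\theta^2=\Delta(1-q\theta)=\frac{\Delta(B-1)}G,\qquad \theta^2G=B(1-\Delta),\label{eq:id1}\\
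qA^2=\theta(1+q)^2\Big(G+\frac{\Delta^2}{(1+\theta)^2}\Big),\qquad \kappa\eta=(1+qb)TGJ.\label{eq:id2}
\end{gather}

The strategy is that of~\cite{Gal,KRT}, with base $b$. It visits the rays cyclically from a uniformly random first ray. In iteration $i\ge0$ it goes to height $b^{i+u-m}$ and returns, where $u$ is uniform in $[0,1)$. For a target at height $x\ge1$, the first iteration that reaches it has height $xB^w$, with $w$ uniform in $[0,1)$. Crossings $2k+1$ and $2k+2$ of the target occur by times $x(TB^{w+k}+1)$ and $x(bTB^{w+k}-1)$. Weighting them by $pq^{2k}$ and $pq^{2k+1}$, and using $\mathbb E[B^w]=(B-1)/L$, we bound the ratio by
\begin{equation}\label{eq:V2}
\frac p{1+q}+\frac{p(1+qb)TG}{L}=V(m,p).
\end{equation}
This proves the upper bound. For the lower bound we need some consequences of the choice of $b$.

\begin{lemma}\label{lem:par}
Let $\Theta(\omega)=\omega(\omega+1-\omega\ln\omega)/(\omega+1+\ln\omega)$. Then $AL/(B-1)=1+J$, and
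\[
\theta\le\Theta(\omega)<1,\qquad \omega<3.6,\qquad 1\le J\le\sqrt b,\qquad A\ge2\omega,\qquad G\ge1+2d.
\]
Moreover, $\Theta$ is decreasing on the part of $(1,\infty)$ where it is positive.
\end{lemma}

\begin{proof}
The equality says that the logarithmic derivative of the minimized expression in~\eqref{eq:V} is zero. Next, regard $J$ as a function of $q$ and $b$. It decreases in $q$. Also $J=\eta/\psi(\eta)$, where
\[
\psi(\eta)=\frac{q\mathrm e^\eta-\mathrm e^{-\eta}+1-q}{1+q}.
\]
We have $\psi(0)=0$ and $\psi'(0)=1$, and $\psi$ is concave while $qb^2\le1$. In that range $J$ is therefore at least $1$ and increases with $b$.

Put $q'=\min(q,1/B)$. Since $A$ increases in $q$ and $b\le\omega$, the equality implies
\[
A(q',B)\,L/(B-1)\le1+J(q',\omega).
\]
This simplifies to $(1+q')\omega\ln\omega\le(\omega+1)(1-q'\omega)$, that is, $q'B\le\Theta(\omega)$. The inequality $\Theta(\omega)<1$ is equivalent to $\tanh(\ln\omega)<\ln\omega$, so it holds, and $q'=q$. In particular $qb^2<1$, so $J\ge1$. Positivity of $\Theta(\omega)$ gives $\omega<3.6$.

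The bound $J\le\sqrt b$ follows from $\eta\sqrt b\le d$. Further, $A\ge2(B-1)/L\ge2\omega\ge2b$, which gives $G\ge1+2d$. Finally,
\[
(\ln\Theta)'=\frac{\ln\omega}{\omega(\omega+1+\ln\omega)}-\frac{\ln\omega}{\omega+1-\omega\ln\omega}<0.\qedhere
\]
\end{proof}

The restriction on $m$ and $p$ enters only through the next lemma, which is proved in Section~\ref{sec:ver}. Define
\[
U=\tfrac12\sqrt q\,(b+\theta)A,\qquad \varepsilon=\tfrac12\sqrt q\,(1-\sqrt q)^2,\qquad
R(w)=\sqrt{(1+q)\big((1+q)bG-dAw\big)}+dw .
\]
Since $G\ge b$, we have
\begin{equation}\label{eq:x0}
x_0:=\frac{(1+q)bG-dA}{1+q}=\frac{(1+qb)G-d}{1+q}\ge1,
\end{equation}
so $R$ is well defined and concave on $[0,1]$.

\begin{lemma}\label{lem:cond}
If $m\ge5$ or $p\ge4/5$, then
\begin{align*}
&\text{\rm(C1)}\quad \frac{b+\theta}{1+q}\,A\Delta\ge2d\,\frac{b-q}{b+q}, &&\text{\rm(C2)}\quad U+\varepsilon d\le R(1),\\
&\text{\rm(C3)}\quad \theta(1-\Delta)(b+\theta)^2\le4b, &&\text{\rm(C4)}\quad (1-1/J)(G-1)\le4(\theta^{-2}-1).
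\end{align*}
\end{lemma}

\subsection{Reduction to a single excursion}

For $k\ge0$ and $\sigma\ge0$, let
\[
\pi_k=A(q\theta)^k,\qquad \ell_k(\sigma)=\pi_k-q^{2k}\sigma,\qquad H(\sigma)=\max_{k\ge0}\ell_k(\sigma),\qquad \Gamma(y)=\int_0^yH(1/x)\frac{\mathrm dx}x .
\]
The lines $\ell_k$ and $\ell_{k+1}$ meet at $B^{k+1}$. Hence $H=\ell_0$ on $[0,B]$ and $H=\ell_k$ on $[B^k,B^{k+1}]$. The function $H$ is positive, decreasing and convex, and $H(B\sigma)=q\theta H(\sigma)$ for $\sigma\ge1$. By Lemma~\ref{lem:par},
\begin{equation}\label{eq:Gamma}
\Gamma(1)=\frac{AL-(B-1)}{1-q\theta}=GJ,\qquad \Gamma(y/B)=\frac{\theta^2}{B}\,\Gamma(y)\quad(y\le1).
\end{equation}

Suppose that a point at height $x$ is crossed at time $t$. Its \emph{reduced time} is $\alpha=t-x$ for an outward crossing, and $\beta=t+x$ for an inward one. The reduced time is constant along a monotone piece of the trajectory. We assign to crossings $2k+1$ and $2k+2$ of the point the respective \emph{profits}
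\[
P_k^+=\frac Tx\,\ell_k\Big(\frac{\alpha}{Tx}\Big),\qquad P_k^-=\frac{qbT}x\,\ell_k\Big(\frac{\beta}{bTx}\Big).
\]
Let $E(x)$ be the expected detection time of a target at this point. Lemma~\ref{lem:par} and~\eqref{eq:id2} give
\[
(1+qb)T\sum_k\pi_k=\frac{(1+qb)TG}{L}+\frac\kappa m.
\]
By~\eqref{eq:V2}, the profits of all crossings of the point therefore add up to
\begin{equation}\label{eq:sum}
\Big(\frac{V(m,p)}p+\frac\kappa m\Big)\frac1x-\frac{E(x)}{p\,x^2}.
\end{equation}

Now consider one excursion. We divide its crossings of height $x$ into \emph{blocks}: the first crossing alone, the last crossing alone, and the intermediate crossings in consecutive (inward, outward) pairs. The \emph{value} of a block is the maximum over $k$ of $P^+_k$, of $P_k^-$, or of $P_k^-+P_{k+1}^+$, respectively. The three values are
\begin{equation}\label{eq:blocks}
\frac Tx H\Big(\frac\alpha{Tx}\Big),\qquad \frac{qbT}xH\Big(\frac\beta{bTx}\Big),\qquad \frac{q(b+\theta)T}xH\Big(\frac{\beta+q\alpha}{(b+\theta)Tx}\Big).
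\end{equation}
They are positive, and they bound the actual profits whatever happened earlier. If the excursion occupies the time interval $[t_0,t_1]$, with $t_0>0$, we define
\[
F=\int_0^\infty(\text{sum of the values of the blocks at height }x)\,\mathrm dx-\kappa\ln\frac{t_1}{t_0}.
\]
Scaling time and height by the same factor does not change $F$.

\begin{lemma}\label{lem:exc}
If {\rm(C1)--(C4)} hold, then $F\le0$ for every excursion.
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}, given Lemmas~\ref{lem:cond} and~\ref{lem:exc}]
Fix a trajectory and a large $D$, and delay the trajectory by one time unit. We bound the total profit, integrated over heights in $[1,D]$ on all rays. Constants in $O(\cdot)$ depend only on $m$ and $p$.

For the crossings made by time $2D$, cut the trajectory at that time and send the searcher straight to the origin. She arrives by time $4D$. Each added crossing is the last one at its height, so it forms a block of its own. By Lemma~\ref{lem:exc}, the crossings made by time $2D$ have total profit at most $\kappa\ln(4D)$.

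A later crossing of a height $x\le D$ has reduced time at least $D$. Its profit $P_k^\pm$ can be positive only if $B^k>D/(bTAx)$. It is at most $bTAB^{-k}/x$, because $q\theta<1/B$. Summing over $k$ gives $O(1/D)$ per unit length, and hence $O(1)$ in total.

We now integrate~\eqref{eq:sum}. The terms $\kappa\ln D$ cancel, and the delay contributes $O(1)$. Thus every trajectory satisfies
\[
\sum_{\text{rays}}\int_1^D\frac{E(x)}{x^2}\,\mathrm dx\ \ge\ m\,V(m,p)\ln D-O(1).
\]
For a randomized strategy of ratio $C$, the expectation of the left side is at most $mC\ln D$. Letting $D\to\infty$ gives $C\ge V(m,p)$.
\end{proof}

\subsection{Removing the reversals}

We prove Lemma~\ref{lem:exc} in three steps, and assume (C1)--(C4) throughout. The first step is the inequality that makes valleys unprofitable.

\begin{lemma}\label{lem:valley}
Let $0<z\le y\le1$, $h=1+dy$, and $\sigma=\big((1+q)h-qdz\big)/(b+\theta)$. Then
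\[
\Psi(y,z):=\frac{q(b+\theta)}zH\Big(\frac\sigma z\Big)+dH\Big(\frac1y\Big)+\frac{dq}\sigma\Big(H\Big(\frac\sigma y\Big)-H\Big(\frac\sigma z\Big)\Big)\le(1+q)bG .
\]
\end{lemma}

\begin{proof}
Let $i,j,k$ be the largest indices that attain the maximum in $H(1/y)$, $H(\sigma/y)$, $H(\sigma/z)$, respectively. Since $1\le h\le b$ and $\theta\ge qb$, we have
\[
\frac1B\le\frac{h+q}{b+\theta}\le\sigma\le1.
\]
Hence $j\le k$ and $i\in\{j,j+1\}$. Put $\hat A=A(b+\theta)/(1+q)$ and $v=q^k/z$. Expanding,
\[
\Psi=q(1+q)\big[(\hat A\theta^k+dq^k)v-hv^2\big]+\frac{dq}{\sigma}(\pi_j-\pi_k)+d\pi_i-\frac{dQ}y,\qquad Q=q^{2i}+q^{2j+1}.
\]
We maximize the bracket over $v$ and use the lower bound on $\sigma$. This gives $\Psi\le\Psi_k$, where
\[
\Psi_k=q(1+q)\Big[\frac{(\hat A\theta^k+dq^k)^2}{4h}+\frac{d\hat A\big((q\theta)^j-(q\theta)^k\big)}{h+q}\Big]+d\pi_i-\frac{dQ}y .
\]
From $\theta^{2k}\ge(q\theta)^k$ and~\eqref{eq:id1} we get
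\[
\Psi_k-\Psi_{k+1}\ge\frac{q(1+q)\hat A(q\theta)^k(1-q\theta)}{4h}\Big[\hat A\Delta-2d\,\frac{h-q}{h+q}\Big],
\]
which is nonnegative by (C1). So it suffices to bound $\Psi_j$.

Let $X(w)=(1+q)bG-dAw$. Since $\pi_i\le Aq^i$, it is enough to show that
\[
\tfrac14q(1+q)(\hat A\theta^j+dq^j)^2\le(1+dy)\big(X(q^i)+dQ/y\big).
\]
By Cauchy--Schwarz, the right side is at least $(\sqrt{X(q^i)}+d\sqrt Q)^2$, and $\sqrt{(1+q)Q}\ge q^i+q^{j+1}$. After taking square roots and multiplying by $\sqrt{1+q}$, we see that it remains to prove
\begin{equation}\label{eq:goal}
U\theta^j+\varepsilon dq^j\le R(q^i).
\end{equation}

We first note that $R(q)\ge R(1)$. Indeed, this is equivalent to $(\sqrt{X(q)}+\sqrt{X(1)})^2\le(1+q)A^2$. That inequality follows from $2X(q)+2X(1)\le(1+q)A^2$, which reduces to $(G-1)^2\ge2d(G-1)$ and holds by Lemma~\ref{lem:par}.

Next, $A(\theta-q)/(1-q)=(1+q)\theta G$. By~\eqref{eq:id1}, condition (C3) therefore says that $U(\theta-q)/(1-q)\le R(0)$. Since $q^{i-j}\in\{1,q\}$, concavity of $R$ and (C2) give
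\[
R(q^i)\ge q^jR(q^{i-j})+(1-q^j)R(0)\ge q^j(U+\varepsilon d)+U(\theta-q)\frac{1-q^j}{1-q}.
\]
Finally, $(\theta-q)(1-q^j)/(1-q)\ge\theta^j-q^j$, because $q<\theta<1$. This proves~\eqref{eq:goal}.
\end{proof}

The second step concerns excursions without valleys. For $y>0$ and $h=1+dy$, let
\[
\varphi(y)=\Big(d+\frac1y\Big)H\Big(\frac1y\Big)+\frac{qb}yH\Big(\frac h{by}\Big)-(1+q)bG .
\]
For $y\ge1/B$, both values of $H$ are given by $\ell_0$. With $x_0\ge1$ as in~\eqref{eq:x0}, we obtain
\begin{equation}\label{eq:phi}
\varphi(y)=(1+q)\Big(\frac1y-1\Big)\Big(x_0-\frac1y\Big)\qquad(y\ge1/B).
\end{equation}

\begin{lemma}\label{lem:simple}
An excursion that starts at time $T$ and has a single peak, at height $y\le1$, satisfies $F\le0$.
\end{lemma}

\begin{proof}
Put $\hat y=by/h$, so that $y\le\hat y\le\min(1,by)$. Then $F$ equals
\[
f(y)=T\,\Gamma(y)+qbT\,\Gamma(\hat y)-\kappa\ln h .
\]
We have $f'=T\varphi/h$, and $f(1)=0$ by~\eqref{eq:id2} and~\eqref{eq:Gamma}. We consider three ranges.

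\smallskip\noindent
\emph{Case 1: $\hat y\le1/B$.} We claim that $\Gamma(u)\le GJu$ for all $u\le1/B$. Let $M$ be the maximum of $\Gamma(u)/u$ on $[1/B,1]$. By~\eqref{eq:Gamma}, it suffices to show that $\theta^2M\le GJ$. This is clear if the maximum is at an endpoint.

Otherwise it is attained at an interior point $u=1/x$, where $M=\Gamma'(u)=Ax-x^2$ and $\Gamma''(u)\le0$. The latter means $x\le A/2$. From $\Gamma(1)=\Gamma(u)+A\ln x-(x-1)$ and $\ln x\ge2(x-1)/(x+1)$ we get
\[
G(J-1)=A\ln x-2(x-1)\ge\frac{2(x-1)(G-x)}{x+1}=\frac{2(M-G)}{x+1}.
\]
Hence $M-GJ\le G(J-1)(x-1)/2\le G(J-1)(G-1)/4$, and the claim follows from (C4).

Now write $\xi=\ln h\in[0,\eta]$. By the claim,
\[
f(y)\le\frac{TGJ}d\big(\mathrm e^\xi-1+qb^2(1-\mathrm e^{-\xi})\big)-\kappa\xi .
\]
The right side is convex in $\xi$, because $qb^2<1$. It vanishes at $\xi=0$ and at $\xi=\eta$. Thus $f(y)\le0$.

\smallskip\noindent
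\emph{Case 2: $y\le1/B\le\hat y$.} Here $H(1/y)=\ell_1(1/y)$ and $H(1/\hat y)=\ell_0(1/\hat y)$. The sum $P_0^-+P_1^+$ is at most the value of a pair in~\eqref{eq:blocks}. Therefore $\varphi(y)\le\Psi(y,y)-(1+q)bG\le0$ by Lemma~\ref{lem:valley}. So $f$ does not increase in this range, and $f\le0$ by Case 1.

\smallskip\noindent
\emph{Case 3: $1/B\le y\le1$.} By~\eqref{eq:phi}, the sign of $f'$ can change only from negative to positive. Thus $f(y)\le\max\{f(1/B),f(1)\}\le0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exc}]
We use induction on the number of peaks. Let $y$ be the height of the first peak. Let $\alpha=t_0$ and $\beta=\alpha+2y$ be the reduced times of the first ascent and the first descent. We apply two deformations, each of which keeps the end of the excursion fixed and moves its start later. Along them $F$ is locally Lipschitz, so it suffices to check the sign of its derivative almost everywhere. By scale invariance, we may do so with $\alpha=T$.

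\smallskip\noindent
\emph{Lowering the first peak.} Suppose that $y>\alpha/T$. We decrease $y$ at unit rate, keeping $\beta$ and the rest of the excursion fixed. Then $\alpha$ increases at rate $2$, with three effects on $F$.
\begin{itemize}
\item The term $-\kappa\ln(t_1/t_0)$ grows at rate $2\kappa/T=T(1+q)bG$.
\item The first ascent has total value $T\Gamma(Ty/\alpha)$. Its delay costs $2H(1/y)=TdH(1/y)$.
\item The first two crossings of height $y$ disappear. If there is a third crossing, it leaves its pair and becomes a first crossing. A pair is worth at most the sum of the separate maxima of its two members. So in either case the loss is at most $(T/y)H(1/y)+(qbT/y)H(h/(by))$.
\end{itemize}
Hence $F$ grows at rate at least $-T\varphi(y)$, which is nonnegative for $y\ge1$ by~\eqref{eq:phi}. We continue until $y=\alpha/T$ or the peak merges with the first valley. In the latter event the induction hypothesis applies.

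We may therefore assume that $y\le\alpha/T$. If there is only one peak, Lemma~\ref{lem:simple} applies.

\smallskip\noindent
\emph{Raising the first valley.} Let $z$ be the height of the first valley, and let $\alpha_2=\beta-2z$ be the reduced time of the second ascent. We increase $z$ at unit rate, keeping $y$, $\alpha_2$ and the rest of the excursion fixed. Both $\alpha$ and $\beta$ increase at rate $2$, so $y\le\alpha/T$ remains true. With $\alpha=T$, the number $\sigma$ of Lemma~\ref{lem:valley} equals $(\beta+q\alpha_2)/((b+\theta)T)$.

As before, the time term gains $T(1+q)bG$ and the first ascent loses $TdH(1/y)$. At height $z$ one pair disappears, of value $q(b+\theta)TH(\sigma/z)/z$, and the other blocks at that height are unchanged.

It remains to account for the delay of the first descent. Its crossing of a height $x\in(z,y)$ is either paired with an outward crossing of reduced time at least $\alpha_2$, or is a last crossing. In both cases the argument of $H$ in~\eqref{eq:blocks} is at least $\sigma/x$. (For a last crossing, use $\alpha_2\le\beta$ and $\theta\ge qb$.) Since $H$ is convex and decreasing, the loss is at most
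\[
2q\int_z^y\frac{-H'(\sigma/x)}{x^2}\,\mathrm dx=\frac{Tdq}{\sigma}\Big(H\Big(\frac\sigma y\Big)-H\Big(\frac\sigma z\Big)\Big).
\]
Altogether $F$ grows at rate at least $T\big((1+q)bG-\Psi(y,z)\big)$, which is nonnegative by Lemma~\ref{lem:valley}. We continue until the valley reaches the lower of its two adjacent peaks. The excursion then has fewer peaks, and the induction hypothesis applies.
\end{proof}

\subsection{Verification of the four inequalities}\label{sec:ver}

We now prove Lemma~\ref{lem:cond}. Lemma~\ref{lem:par} gives $\Delta=(B-1)\big(\coth(L/2)-(1+J)/L\big)$. Using $u/3-u^3/45\le\coth u-1/u\le u/3$ and $J\ge1$, we obtain
\begin{equation}\label{eq:Delta}
\frac L6-\frac{L^3}{360}-\frac{J-1}L\ \le\ \frac\Delta{B-1}\ \le\ \frac L6 .
\end{equation}
We will also use $1-\theta^2\le\Delta<1$, which follows from~\eqref{eq:id1}, and $(b+\theta)/(1+q)\ge b$.

\medskip\noindent
{\bf Case 1: $q\le1/5$.} Here $\theta\le\min\{\omega^2/5,\Theta(\omega)\}$. Splitting at $\omega=2.07$, where $\Theta<0.853$, shows that $\theta\le0.857$. Thus $\Delta\ge0.2655$, and~\eqref{eq:Delta} gives $\omega>1.62$. We divide $[1.62,3.6]$ into the four intervals $[\omega_1,\omega_2]$ of Table~\ref{tab}. On each of them $\theta\le\bar\theta$; in the last three rows this holds because $\Theta(\omega_1)\le\bar\theta$.

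\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
$[\omega_1,\omega_2]$&$\bar\theta$&$g_1(\omega_1)<g_2(\omega_1)$&$g_1(\omega_2)<g_2(\omega_2)$&$(1-\omega_2^{-1/2})(\omega_2^2-1)<4(\bar\theta^{-2}-1)$\\
\hline
$[1.62,2.2]$&$0.857$&$1.105<1.174$&$1.373<1.375$&$1.26<1.44$\\
$[2.2,2.4]$&$0.809$&$1.310<1.362$&$1.400<1.412$&$1.69<2.11$\\
$[2.4,2.8]$&$0.730$&$1.297<1.395$&$1.468<1.477$&$2.76<3.50$\\
$[2.8,3.6]$&$0.532$&$1.186<1.449$&$1.478<1.569$&$5.66<10.1$\\
\hline
\end{tabular}
\caption{Values used in Case 1. Left sides are rounded up and right sides down.}\label{tab}
\end{table}

The left side of (C1) is at least $b\cdot2b\cdot\frac14\ge2d$, so (C1) holds. The last column gives (C4), since $J\le\sqrt\omega$ and $G\le\omega^2$. It also gives $4(\theta^{-2}-1)\ge(\omega-1)^2/\omega$, and so
\[
\frac{\theta(1-\Delta)(b+\theta)^2}{4b}\le\theta^2\,\frac{(\omega+1)^2}{4\omega}\le1 .
\]
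This is (C3).

For (C2), fix $q$ and $B$, and let $b$ vary in $[1,\omega]$. The function $R(1)-U-\varepsilon d$ is concave in $b$, so we check the endpoints. At $b=1$ we need $q(1+\theta)^2A^2\le4(1+q)^2G$. By~\eqref{eq:id2}, this follows from $\Delta^2\le4(1-\theta)G$. The latter holds because $(1-\theta)G\ge\Delta(B-1)/2$ and $\Delta\le B-1$.

At $b=\omega$, dividing (C2) by $1+q$ gives
\[
\frac{\sqrt q\,(1-q)\,\omega^3}{2(1-q\omega)}\le\sqrt{\frac{\omega(\omega-1)}{1-q\omega}}+(\omega-1)\Big(1-\frac{\sqrt q}2\Big).
\]
After multiplication by $\sqrt{1-q\omega}$, the left side increases in $q\le1/3$ and the right side decreases. So we may replace $q$ by $\bar\theta/\omega^2$, which is less than $1/3$. On dividing by $\omega$, we see that it suffices to prove $g_1\le g_2$ on $[\omega_1,\omega_2]$, where
\[
g_1(\omega)=\frac{\sqrt{\bar\theta}}2\Big(\omega+\bar\theta-\frac{\bar\theta(1-\bar\theta)}{\omega_2-\bar\theta}\Big),\qquad
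g_2(\omega)=\sqrt{\frac{\omega-1}{\omega-\bar\theta}}+\Big(1-\frac1\omega\Big)\Big(1-\frac{\sqrt{\bar\theta}}{2\omega}\Big).
\]
The function $g_1$ is affine and $g_2$ is concave. The endpoint values in Table~\ref{tab} therefore complete this case.

\medskip\noindent
{\bf Case 2: $q\ge1/5$ and $m\ge5$.} Now $\omega^2/5\le\theta\le\Theta(\omega)$, which forces $\omega<2.07$. Hence $B<4.29$, $L<1.46$, $\eta\le L/5$ and $d<0.34$. Let $c=(1-q)/(1+q)\le2/3$. We first show that
\begin{equation}\label{eq:c}
c\le L/2+L^3/12,\qquad c\le0.61L,\qquad \theta\ge0.6 .
\end{equation}
For $L\ge10/9$ these follow from $c\le2/3$ and $\theta\ge B/5$. For $L\le10/9$, \eqref{eq:Delta} gives $\Delta\le0.38$, and $(B-1)^2/B\le1.11L^2$. By~\eqref{eq:id1},
\[
\theta^{-2}-1=\frac{\Delta(B-1)}{B(1-\Delta)}\le\frac{L^3}3 .
\]
Thus $\ln(1/\theta)\le L^3/6$. Since $c\le\frac12\ln(1/q)=\frac12(L+\ln(1/\theta))$, we get~\eqref{eq:c}.

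Put $s=c\eta/2$, so that $s\le\min\{0.098,\,0.061L^2\}$. We have
\[
\frac1J=\frac{\sinh\eta}\eta\Big(1-c\tanh\frac\eta2\Big)\ge\Big(1+\frac{\eta^2}6\Big)(1-s).
\]
It follows that $J\le1.11$, that $1-1/J\le0.061L^2$, and that
\[
J-1\le s-\frac{\eta^2}6+1.11s^2+\frac{\eta^4}{36}\le\Big(\frac1{4m}-\frac1{6m^2}\Big)L^2+0.0126L^4\le0.04334L^2+0.0126L^4 .
\]
We substitute this in~\eqref{eq:Delta}. As $1-L^2/8\ge\mathrm e^{-L/4}$ on $[0,1.46]$ and $B-1\ge L\mathrm e^{L/2}$, we obtain
\begin{equation}\label{eq:low}
\Delta\ge0.1233\,(B-1)L\,\mathrm e^{-L/4}\ge0.1233\,L^2\mathrm e^{L/4}.
\end{equation}

Three of the conditions now follow quickly.
\begin{itemize}
\item The left side of (C1) is at least $A\Delta\ge0.2466(B-1)L(1+L/4)$. The right side is at most $2d(c+\eta/2)\le(B-1)L(0.24+L^2/30)$, which is smaller.
\item For (C3), we have $(b+\theta)^2/(4b)\le1+\sinh^2(\eta/2)\le1+L^2/25\le1+\Delta$.
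\item For (C4), we have $\theta^{-2}-1\ge\Delta(G-1)/B$ and $(1-1/J)B\le0.27L^2\le4\Delta$.
\end{itemize}

It remains to prove (C2). Let $a=\sqrt q\,A/2$ and $\delta=1-\theta$. Expanding the square, we get
\[
(U+\varepsilon d-d)^2=4a^2b\theta+\big(a\delta+(a-1+\varepsilon)d\big)^2-4a\theta d(1-\varepsilon).
\]
Also $1+q-2\sqrt q\,\theta(1-\varepsilon)\le(1+q)(1-\sqrt q)^2+2\sqrt q\,\delta$. So (C2) holds if
\[
N_1+N_2+N_3\le b\big((1+q)^2G-4a^2\theta\big),
\]
where
\[
N_1=\big(a\delta+(a-1+\varepsilon)d\big)^2,\qquad N_2=dA(1+q)(1-\sqrt q)^2,\qquad N_3=2\sqrt q\,dA\delta .
\]
Let $Z=b(1+q)^2\Delta(B-1)=b(1+q)^2\delta(1+\theta)G$. By~\eqref{eq:id2} and~\eqref{eq:Delta}, the right side is at least $(1-L/24)Z\ge0.939Z$. We bound the three terms.

We have $(1-\sqrt q)^2/(1+q)=1-\sqrt{1-c^2}\le0.214L^2$ and $dA/(b(B-1))\le(1+J)/m\le0.422$. With~\eqref{eq:low}, this gives $N_2/Z\le0.733\,\mathrm e^{-L/4}$.

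Next, $A/G=(1+q)(1+\delta/(B-1))$, and $\delta/(B-1)=\Delta/((1+\theta)G)\le L/9.6$ because $G\ge B-1$. Hence
\[
\frac{N_3}Z\le\frac{\eta\,(1+L/9.6)}{1+\theta}\le0.145L.
\]
The sum of these two bounds is convex in $L$. Evaluating it at $0$ and at $1.46$ shows that $N_2+N_3\le0.733Z$.

Finally, $2\omega\le A\le B+1$ gives $\theta\le a\le\cosh(L/2)$. As $d<a$, it follows that $\sqrt{N_1}\le a\delta+\mu d$, where $\mu=\cosh(L/2)-1+\varepsilon$. The bounds $\cosh(L/2)-1\le0.131L^2$ and $\varepsilon\le\min\{0.214L^2,2/27\}$ give $\mu\le0.36\sqrt L$. From $d/\sqrt b\le(B-1)\mathrm e^{-L/2}/5$ and~\eqref{eq:low} we get $d\le\sqrt Z/(2.1\sqrt L)$. Thus $\mu d\le0.172\sqrt Z$. By~\eqref{eq:id2},
\[
\frac{(a\delta)^2}Z\le\frac{\theta(1-\theta)}{4(1+\theta)}\Big(1+\frac{\Delta^2}{(1+\theta)^2G}\Big)\le\frac{0.15\cdot1.4}4<0.23^2 .
\]
Therefore $N_1\le0.17Z$, and $N_1+N_2+N_3\le0.903Z$. This completes the proofs of Lemma~\ref{lem:cond} and Theorem~\ref{thm:main}.\qed

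\section{Search with redundancy}

In this section the target is found at its $r$-th visit, and strategies are deterministic. For $C>1$, let
\[
K=r+1\quad\text{if $r$ is odd},\qquad K=r\,\frac{C+1}{C-1}\quad\text{if $r$ is even}.
\]
Let $C^*(m,r)$ be the least $C>1$ for which some $b>1$ satisfies
\begin{equation}\label{eq:red}
(C-1)(b-1)\ge2+K(b^m-1).
\end{equation}
The least value exists by compactness, since $m\ge2$.

\begin{theorem}\label{thm:red}
For all $m\ge2$ and $r\ge1$, the infimum of the competitive ratios of deterministic strategies with redundancy $r$ is $C^*(m,r)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $C$ and $b$ satisfy~\eqref{eq:red}, and note that $C>K+1\ge r+1$. For odd $k$, a \emph{$k$-sweep} of an interval divides it into short pieces and traverses each piece $k$ times before moving to the next. This refines the repeated traversals of~\cite{Ang}; similar local moves appear in~\cite{BGMP}.

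Iteration $i\ge0$ takes place on ray $i\bmod m$. The searcher goes to $a_i=b^{i-m}$, sweeps up to $x_i=b^i$, and returns to the origin. For odd $r$, she makes an $r$-sweep of $[a_i,x_i]$. For even $r$, let $s_i=a_ib(C-1)/(C+1)$, which lies in $[a_i,x_i]$. She makes an $(r+1)$-sweep of $[a_i,s_i]$ and an $(r-1)$-sweep of $[s_i,x_i]$. The duration of the iteration is
\begin{equation}\label{eq:ci}
c_i=2a_i+(r+1)(x_i-a_i)\quad(r\text{ odd}),\qquad c_i=2s_i+r(x_i-a_i)\quad(r\text{ even}).
\end{equation}
In both cases~\eqref{eq:red} gives $c_i\le(C-1)(a_{i+1}-a_i)$. So iteration $i$ starts by time $(C-1)a_i$.

A point $x$ in an $r$-sweep or an $(r+1)$-sweep receives its $r$-th visit by time $Ca_i+(r+1)(x-a_i)+\epsilon\le Cx+\epsilon$. Here $\epsilon>0$ can be made arbitrarily small by shortening the pieces. A point $x$ in an $(r-1)$-sweep receives its $r$-th visit on the way back, by time $(C-1)a_{i+1}-x=(C+1)s_i-x\le Cx$. The ratio is thus at most $C+\epsilon$.

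\smallskip\noindent
\emph{Lower bound.} Consider any trajectory of finite ratio $C$. The \emph{frontier} of a ray is the largest $a\ge1$ such that almost every point of $(1,a)$ has been crossed at least $r$ times. Number the excursions that advance a frontier by $i=0,1,\ldots$, and suppose that excursion $i$ advances it from $a_i$ to $x_i$. Let $\tau_i$ be the first time at which almost every point of $(a_i,x_i)$ has $r$ crossings. Let $s_i\in[a_i,x_i]$ be the height of the searcher at that time. Points arbitrarily close to $s_i$ receive their $r$-th crossing arbitrarily close to $\tau_i$, so $\tau_i\le Cs_i$.

Define $c_i$ by~\eqref{eq:ci}, and let $W_i=\sum_{j<i}c_j$. We claim that excursion $i$ starts no earlier than $W_i$. Charge to each excursion $j<i$ two of its crossings of every point in $(0,a_j)$, and all crossings of $(a_j,x_j)$ made until it ends. No crossing is charged twice. When the excursion ends, all crossing counts are even. For odd $r$, the points of $(a_j,x_j)$ therefore have at least $r+1$ crossings. For even $r$, the points of $(a_j,s_j)$ have an odd count at time $\tau_j$, so they end with at least $r+2$. In both cases the charge is at least $c_j$, which proves the claim.

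Points just beyond $a_i$ are unfinished when excursion $i$ starts. Hence
\begin{equation}\label{eq:dead}
W_i\le(C-1)a_i .
\end{equation}
For even $r$, the same count, taken at time $\tau_i$, gives
\[
\tau_i\ge W_i+a_i+(r+1)(s_i-a_i)+r(x_i-s_i)=W_{i+1}-s_i,
\]
so $W_{i+1}\le(C+1)s_i$. We substitute these bounds on $a_i$ and $s_i$ in the first terms of~\eqref{eq:ci}. For either parity, the result is
\begin{equation}\label{eq:rec}
W_{i+1}-W_i\ge\frac{2W_i}{C-1}+K(x_i-a_i).
\end{equation}

Just before excursion $i$, the $m$ frontiers add up to $m+\sum_{j<i}(x_j-a_j)$. They are next advanced by $m$ distinct excursions of index at least $i$. By~\eqref{eq:dead}, their sum is at least $(W_i+\dots+W_{i+m-1})/(C-1)$. Summing~\eqref{eq:rec} then gives
\begin{equation}\label{eq:final}
(C-1)(W_i+Km)\ge2\sum_{j<i}W_j+K\sum_{j=0}^{m-1}W_{i+j}.
\end{equation}

We finish with an averaging argument of the kind used in~\cite{Gal}. For $i\ge1$, the ratios $W_{i+1}/W_i$ are at least $(C+1)/(C-1)$ by~\eqref{eq:rec}, and bounded by~\eqref{eq:final}. So $W_N^{1/N}$ tends to some $b>1$ along a subsequence. For any fixed integer $j$, the geometric mean of $W_{i+j}/W_i$ over $|j|<i\le N$ tends to $b^j$ along this subsequence. Divide~\eqref{eq:final} by $W_i$, keep the last $n$ terms of the first sum, and average over $n<i\le N$. The inequality of arithmetic and geometric means gives
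\[
C-1\ge2\sum_{j=1}^nb^{-j}+K\sum_{j=0}^{m-1}b^j .
\]
Letting $n\to\infty$ yields~\eqref{eq:red}. Hence $C\ge C^*(m,r)$.
\end{proof}

On the line, \eqref{eq:red} is quadratic in $b$. For $r=2$, the ratio $C^*=10.27\ldots$ is the largest root of $(C-1)^4=8(C+1)^2(C-3)$. For odd $r$, we obtain $C^*(2,r)=2r+3+2\sqrt{2r+2}$. This last value coincides with the optimal ratio, found in~\cite{CM}, for a searcher who detects the target only when moving at speed $1/r$. In that model, unlike ours, separate passes do not accumulate.

\section{Conclusion}

We determined the optimal randomized ratio of ray searching with probabilistic detection when $m\ge5$ or $p\ge4/5$, and the optimal deterministic ratio with redundancy for all $m\ge2$ and $r\ge1$. In the first model, reversals within a ray do not help in the stated range. In the second, our optimal strategies rely on them.

Two questions on probabilistic detection are left open. The first is the randomized ratio for $m\in\{2,3,4\}$ and $p<4/5$. We conjecture that it is again $V(m,p)$. Our proof applies to any pair $(m,p)$ for which (C1)--(C4) hold, but (C1) fails for $m\le4$ and small $p$. The second is the exact deterministic ratio, for which Theorem~\ref{thm:main} gives only a lower bound.

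\end{document}
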